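# Random parity-check codes are asymptotically optimal among linear codes for list decoding over the erasure channel, above and just below the critical rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Fu and Xiong computed the average error probability of the random parity-check matrix ensemble over the $q$-ary erasure channel under unambiguous, maximum likelihood and list decoding. We prove a matching converse for linear codes. Fix $q$, the erasure probability $\varepsilon$ and the list size $q^\ell$. There is an explicit $\kappa<1$, independent of $\ell$, such that at every rate above $\kappa$ times the critical rate of the ensemble, the least error probability of a linear code is $1+o(1)$ times the ensemble average. On the part of this range below the critical rate, we find the optimal list decoding error probability in closed form, with exponentially small relative error. For every rate $R$ between zero and capacity, we also determine the least list size with which linear codes attain the sphere-packing exponent. It is $q^{\lceil s\rceil-1}$, where $-s$ is the slope of that exponent at $R$, while unrestricted codes are known to need at most $\lceil s\rceil$.

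## 1 Introduction

### 1.1 Background

The $q$-ary erasure channel erases each symbol independently with probability $\varepsilon\in(0,1)$ and delivers the others intact. The receiver knows exactly which codewords could have been sent. A list decoder fails when there are too many of them.

Shen and Fu [15] expressed the error probabilities of a linear code through its incorrigible sets. Their work, together with Xiong's [17], gives the error exponents of a random linear code. Chan, Fu and Xiong [5] obtained exact averages and exponents for the ensemble $\mathcal R_{m,n}$ of codes $C_H=\ker H$, where $H$ is a uniform $m\times n$ matrix over $\mathbb F_q$. They offered these averages as a guide to the performance of a good code. This paper asks whether any linear code can do better.

Put
$$R_\ell=\frac{1-\varepsilon}{1-\varepsilon+q^{\ell+1}\varepsilon},\qquad T_{\rm sp}(R)=(1-R)\log_q\frac{1-R}{\varepsilon}+R\log_q\frac{R}{1-\varepsilon}.$$
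By [5, Theorem 2], the exponent of the ensemble at rate $R$ and list size $q^\ell$ is
$$T_{\rm ld}(\ell,R)=\begin{cases}0&(1-\varepsilon\le R<1),\\ T_{\rm sp}(R)&(R_\ell\le R<1-\varepsilon),\\ (\ell+1)(1-R)-\log_q(1-\varepsilon+q^{\ell+1}\varepsilon)&(0<R<R_\ell).\end{cases}$$
Above the *critical rate* $R_\ell$, this exponent is optimal by the sphere-packing bound [14]. Below $R_\ell$, it is in general not optimal among all codes. Unrestricted random codes with list size $L$ attain the same expression with $L$ in place of $\ell+1$ (see [4, Theorem 2] and the classical [8]). So when $q^\ell>2$, a matching converse below $R_\ell$ must use linearity.

The closest earlier converse is due to Barg and McGregor [3], building on Litsyn [11]. For list size one, they showed that the random coding exponent of the binary symmetric channel is exact on an interval below the critical rate, for a range of crossover probabilities. For adversarial erasures, Guruswami [9] showed that linear codes can require exponentially larger lists than unrestricted codes. Bounds on generalized Hamming weights [2,10] also bound the list decoding exponent of linear codes. They produce one subcode of small support, whereas a sharp converse has to count all the bad erasure patterns. We know of no earlier determination of the optimal exponent of linear codes at a rate in $(0,R_\ell)$ when $\ell\ge1$.

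### 1.2 Statement of the main results

Throughout, $q$, $\varepsilon$ and the integer $\ell\ge0$ are fixed. We write
$$r=\ell+1,\qquad m=n-k,\qquad G_r=|\mathrm{GL}_r(\mathbb F_q)|.$$
Call $\theta$ *admissible* if $0<\theta\le1/60$ and $15(q-1)\theta\ln(1/\theta)\le1$. For such $\theta$, put
$$\rho(\theta)=3(q-1)\theta\log_q(1/\theta)\le\frac1{5\ln q}.$$

For a linear code $C$, let $I_i^{(\ell)}(C)$ be the number of $i$-sets of coordinates that contain the support of a subcode of dimension $\ell+1$. These are the $q^\ell$-incorrigible sets of size $i$. Let $\bar I_i^{(\ell)}$ be the average of this number over $\mathcal R_{m,n}$. Our first result bounds it for every code.

**Theorem 1.** *Fix an admissible $\theta$. Let $C$ be an $[n,k]_q$ linear code, and let $0\le i\le n$ satisfy*
$$m-i\le\frac{2\theta}{3q^{\ell}}\,i\qquad\text{and}\qquad k\ge\rho(\theta)(n-i).\tag{1}$$

1. *There are $A,c>0$, depending only on $q,\ell,\theta$, such that*
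$$I_i^{(\ell)}(C)\ge\bigl(1-Ae^{-c(m-i)}\bigr)\binom ni\frac{q^{-r(m-i)}}{G_r}.$$
2. *As $\min\{k,m\}\to\infty$, we have $I_i^{(\ell)}(C)\ge(1-o(1))\bar I_i^{(\ell)}$, uniformly in $C$ and in $i$ satisfying (1).*

Let $P^*_{\rm ld}(n,k,\ell)$, $P^*_{\rm ud}(n,k)$ and $P^*_{\rm mld}(n,k)$ be the least error probabilities of an $[n,k]_q$ linear code under list, unambiguous and maximum likelihood decoding. Define
$$\kappa=\kappa(q,\varepsilon)=\inf_{\theta\text{ admissible}}\max\Bigl\{1-\frac{2q\varepsilon\theta}{3(1-\varepsilon)},\ \rho(\theta)\Bigr\}<1.$$

**Theorem 2.** *Let $n\to\infty$ and $k/n\to R<1$.*

1. *If $R>\kappa R_\ell$, then $P^*_{\rm ld}(n,k,\ell)=(1+o(1))P_{\rm ld}(\mathcal R_{m,n},\ell)$.*
2. *If $R>\kappa R_0$, the same relation holds for unambiguous and for maximum likelihood decoding.*
3. *If $\kappa R_\ell<R<R_\ell$, then for some $c>0$,*
$$P^*_{\rm ld}(n,k,\ell)=\bigl(1+O(e^{-cn})\bigr)\,\frac{(1-\varepsilon+q^{\ell+1}\varepsilon)^n}{q^{(\ell+1)(n-k)}\,|\mathrm{GL}_{\ell+1}(\mathbb F_q)|}.$$

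Next we turn to the optimal exponent of linear codes,
$$T^*(\ell,R)=\limsup_{n\to\infty}-\frac1n\log_qP^*_{\rm ld}(n,\lfloor Rn\rfloor,\ell).$$
Let $h_2$ be the binary entropy function, and put $\Lambda(\omega)=h_2\bigl(\tfrac12(1-\sqrt{1-\omega^2})\bigr)$.

**Theorem 3.**

1. *If $\kappa R_\ell<R<1$, then $T^*(\ell,R)=T_{\rm ld}(\ell,R)$.*
2. *If $0<R<R_\ell$, then $T^*(\ell,R)<T_{\rm sp}(R)$. Hence, for every $0<R<1-\varepsilon$, the least list size with which linear codes attain $T_{\rm sp}(R)$ is*
$$q^{\lceil s\rceil-1},\qquad s=\log_q\frac{(1-\varepsilon)(1-R)}{\varepsilon R}.$$
3. *Let $q=2$. Suppose that $0<\omega\le\frac{1-\varepsilon}{1+\varepsilon}$ and $\Lambda(\omega)/\omega<1-\frac{r\ln2}{8}$. Then $T^*(\ell,R)=T_{\rm ld}(\ell,R)$ whenever*
$$\Bigl(1-\frac{2\varepsilon}{1-\varepsilon}\cdot\frac{\omega-\Lambda(\omega)}{1-\omega}\Bigr)R_\ell<R<1.$$

For comparison with part 2, unrestricted codes attain $T_{\rm sp}(R)$ with list size $\lceil s\rceil$ [4].

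**Remark 1.** The constant $\kappa$ is not optimized and can be close to $1$. For $q=2$ and $\varepsilon=1/4$, the choice $\theta=1/64$ gives only $\kappa\le143/144$. Theorem 3(3) gives a much longer interval for the exponent. For the three curves plotted in [5, Fig. 1], it yields the following.

| $\ell$ | $\omega$ | critical rate $R_\ell$ | $T^*=T_{\rm ld}$ for |
|---|---|---|---|
| 0 | 0.6 | 0.600 | $R\ge0.470$ |
| 1 | 0.6 | 0.429 | $R\ge0.336$ |
| 2 | 0.53 | 0.273 | $R\ge0.218$ |

**Remark 2.** Some lower limit on the rate is necessary. As $\varepsilon\to1$, the choice $\theta=3(1-\varepsilon)/(2q\varepsilon)$ gives
$$\kappa R_\ell=O\Bigl((1-\varepsilon)^2\ln\frac1{1-\varepsilon}\Bigr),$$
a vanishing fraction of capacity. On the other hand, expurgation beats $T_{\rm ld}$ below a rate of order $(1-\varepsilon)^2$ (Section 7.3). In this limit, the threshold in Theorem 2(1) is therefore sharp up to a logarithmic factor.

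It was asked in [5] whether the error probability of a random code concentrates under list and maximum likelihood decoding. In its range of rates, Theorem 2 gives concentration without a variance computation.

**Corollary 1.** *Under the hypotheses of Theorem 2(1) or 2(2), the ratio of the error probability of $C_H$ to its ensemble average tends to $1$ in $L^1$. Under the hypothesis of Theorem 2(3), the convergence for list decoding is exponentially fast.*

Section 2 reduces the problem to shortened codes, and Section 3 proves three counting results for them. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6. Two lemmas needed only for Theorem 3(3) are proved in the Appendix, Section 7. Section 8 concludes.

## 2 Preliminaries

### 2.1 The decoding principles and the ensemble average

For $E\subset[n]$, let $C(E)$ be the subcode of $C$ supported in $E$. If $E$ is erased, exactly $q^{\dim C(E)}$ codewords match the received word. Thus [15]
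$$P_{\rm ld}(C,\ell)=\sum_iI_i^{(\ell)}(C)\varepsilon^i(1-\varepsilon)^{n-i},\qquad P_{\rm ud}(C)=P_{\rm ld}(C,0).$$
The maximum likelihood decoder errs with probability $1-q^{-\dim C(E)}$, so
$$P_{\rm mld}(C)=(1-q^{-1})\sum_{\ell\ge0}q^{-\ell}P_{\rm ld}(C,\ell).\tag{2}$$
Writing $\mathcal R_{m,n}$ in place of $C$ denotes the ensemble average.

None of these probabilities increases on passing to a subcode, and $\dim C_H\ge k$. Hence each $P^*$ is at most the corresponding error probability of every $C_H$, and so at most the ensemble average.

Let $\pi(d,j)$ be the probability that a uniform $d\times(d+j)$ matrix has rank at most $d-r$. Then $\bar I_i^{(\ell)}=\binom ni\pi(i,m-i)$. A union bound over $r$-dimensional subspaces gives
$$\pi(d,j)\le q^{-rj}/G_r.\tag{3}$$
Put $\eta_d=\prod_{b=1}^d(1-q^{-b})$. For $\max\{0,-j\}\le h\le d$, the rank equals $d-h$ with probability
$$q^{-h(h+j)}\frac{\eta_d\,\eta_{d+j}}{\eta_h\,\eta_{h+j}\,\eta_{d-h}}$$
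(see [5, Sections 3 and 5]). It follows that $\pi(\infty,j)=\lim_d\pi(d,j)$ exists and is positive for each $j>-r$. It also follows that
$$\pi(d,j)\ge\eta_\infty^2\,q^{-r^2}q^{-rj}\qquad(j\ge0,\ d\ge r).\tag{4}$$

### 2.2 Shortening and residuals

An *$(N,d)$-system* is a list $g_1,\dots,g_N$ of linear functionals on a $d$-dimensional space $V$ over $\mathbb F_q$. They need not be distinct, nonzero or spanning. For a uniform $t$-subset $T$ of $[N]$, put
$$\ker T=\bigcap_{b\in T}\ker g_b,\qquad a=a(T)=\dim\ker T.$$

**Lemma 1.** *Let $C$ be an $[n,k]_q$ code, $0\le i\le n$, $0\le d\le k$ and $t=d+m-i\ge0$. Then $I_i^{(\ell)}(C)/\binom ni$ is at least the minimum of $\mathbb P(a\ge r)$ over all $(i+t,d)$-systems.*

*Proof.* Choose the $n-i$ unerased coordinates in two stages: first $k-d$ of them, then a $t$-subset $T$ of the remaining $i+t$. The codewords vanishing on the first set contain a $d$-dimensional space $V$. The remaining coordinates form a system on $V$, and $\ker T\subset C(E)$. ∎

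For $u\in V$, let $Z(u)=\{b:g_b(u)=0\}$ and $z(u)=|Z(u)|$. Then $\mathbb P(u\in\ker T)=\varphi(z(u))$, where
$$\varphi(z)=\prod_{h=0}^{t-1}\frac{z-h}{N-h}.$$
For integers $0\le z\le N$,
$$\bigl((z-t)_+/N\bigr)^t\le\varphi(z)\le(z/N)^t.\tag{5}$$

If $u\ne0$, the functionals indexed by $Z(u)$ form a $(z(u),d-1)$-system on $V/\langle u\rangle$, the *residual system* of $u$. This is the residual code used in bounds on generalized weights [2,10]. When $z(u)\ge t$, write $\mathbb P_u$ for probabilities in it, with the same $t$. For $T\subset Z(u)$, passing to the residual lowers $a(T)$ by one. Therefore
$$\mathbb P(a\ge r)\ge\varphi(z(u))\,\mathbb P_u(a\ge r-1).\tag{6}$$
Counting the nonzero vectors of $\ker T$ gives
$$(q^r-1)\,\mathbb P(a=r)=\sum_{u\ne0,\ z(u)\ge t}\varphi(z(u))\,\mathbb P_u(a=r-1).\tag{7}$$

## 3 Three counting results for an arbitrary system

The first result is a standard canonical path argument.

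**Lemma 2.** *For $r\ge1$, we have $t\,\mathbb P(a=r)\ge\mathbb P(a=0)\,\mathbb P(a\ge r)$.*

*Proof.* Take independent uniform $t$-sets $T_0$ and $T'$. At each step, replace a random element of the current set outside $T'$ by a random missing element of $T'$. Once $T'$ is reached, stay there. This gives $T_0,T_1,\dots,T_t=T'$. The procedure is invariant under permutations of $[N]$, so each $T_h$ is uniform.

One exchange alters $a$ by at most one. So if $a(T_0)=0$ and $a(T')\ge r$, then $a(T_h)=r$ for some $1\le h\le t$. Apply the union bound. ∎

The second result handles bounded values of $m-i$. It uses a theorem of Anari, Oveis Gharan and Vinzant [1]: for every matroid, the polynomial $\sum_{B\text{ basis}}\prod_{e\in B}x_e$ is log-concave on the nonnegative orthant. For the related problem of maximizing the number of bases, see [13].

**Lemma 3.** *If $\ell<d$ and $d-\ell\le t\le N$, then*
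$$\mathbb P(a\le\ell)\le\frac{N^t}{t!\binom Nt}\bigl(1-\pi(d,t-d)+tq^{-d}\bigr).$$

*Proof.* Assume the left side is positive. Let $\Omega=\mathrm{GL}(V)\times[N]$, and attach the functional $g_b\circ M$ to $(M,b)$. The $t$-subsets of $\Omega$ of rank at least $d-\ell$ are the bases of a matroid, obtained by truncation to rank $d-\ell$ followed by elongation to rank $t$.

At the indicator vector of each $\{M\}\times[N]$, the basis polynomial equals $\binom Nt\mathbb P(a\le\ell)$. By log-concavity, it is at least this large at the average of these vectors. Its value there is at most $N^t/t!$ times the probability that $t$ independent uniform elements of $\Omega$ have rank at least $d-\ell$.

Each such element carries either zero or a uniform nonzero functional. Replacing zeros by uniform nonzero functionals cannot lower the rank. Finally, $t$ uniform nonzero functionals can be coupled to $t$ uniform ones with failure probability at most $tq^{-d}$. ∎

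The third result says that $\ker T$ contains, on average, about as many nonzero vectors as it would for a random system, or more. The difficulty is that the zero vector contributes far more than all the others together. We remove it with a polynomial minorant, as in linear programming bounds for energy [6], and a moment inequality of Sidelnikov's type [16].

**Lemma 4.** *Fix an admissible $\theta$ and a constant $B$, and put $\rho=\rho(\theta)$. If $t\le\theta N$ and $d\ge\rho t-B$, then*
$$\sum_{u\ne0}\varphi(z(u))\ge\bigl(1-O(e^{-ct})\bigr)q^{d-t}.$$
*Here $c>0$ and the implied constant depend only on $q,\theta,B$.*

*Proof.* We may take $t$ large. Put $\delta=3(q-1)\theta$, $z_0=N/q$ and $\sigma=t/z_0$. Admissibility gives
$$\delta<1/20,\qquad\sigma\le q\theta<1/30,\qquad q^\rho=\theta^{-\delta}\le e^{1/5}.\tag{8}$$
Expand
$$q^t\varphi(z_0+x)=b_0\prod_{h<t}\Bigl(1+\frac x{z_0-h}\Bigr)=\sum_pb_px^p.$$
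Since $0<b_0\le1$, we have $0\le b_p\le w^p/p!$, where $w=\sigma/(1-\sigma)$. Let $D$ be the odd integer in $[\delta t,\delta t+2)$, and set $F(x)=\sum_{p\le D}b_px^p$.

*Step 1: $F(z-z_0)\le q^t\varphi(z)$ for all integers $0\le z\le N$.* For $z\ge t-1$ this follows from Taylor's theorem, since $D+1$ is even and all derivatives of $\varphi$ are nonnegative on $[t-1,\infty)$.

For $z<t-1$ we have $\varphi(z)=0$ and $F(z-z_0)=b_0\sum_{p\le D}(-1)^pe_p$. Here the $e_p$ are the elementary symmetric functions of the $t$ numbers $(z_0-z)/(z_0-h)$, each of which is at least $1/2$. Thus $(p+1)e_{p+1}\ge\frac12(t-p)e_p$, and so $e_{p+1}\ge e_p$ for $p<D$. Pairing consecutive terms gives $F(z-z_0)\le0$.

*Step 2: the mean of $F$.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Then
$$z(u)-z_0=\frac1q\sum_{b=1}^N\sum_{\lambda\ne0}\chi(\lambda g_b(u)).$$
For uniform $u\in V$, the $p$-th moment of this quantity is $q^{-p}$ times the number of sequences $(b_1,\lambda_1),\dots,(b_p,\lambda_p)$ with $\sum_h\lambda_hg_{b_h}=0$. That number is smallest when the functionals are linearly independent. Hence
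$$\mathbb E_u(z(u)-z_0)^p\ge\mathbb EX^p\ge0,\qquad X=\mathrm{Bin}(N,1/q)-z_0.$$
Since $\mathbb E\,q^t\varphi(z_0+X)=1$, we get
$$\mathbb E_uF(z(u)-z_0)\ge1-\sum_{p>D}b_p\mathbb EX^p\ge1-e^{-D/2}\,\mathbb Ee^{vX},$$
where $v=\sqrt e\,w<0.057$. Bennett's bound on the moment generating function and $e^v-1-v\le0.51v^2$ give
$$\ln\mathbb Ee^{vX}\le z_0(1-q^{-1})(e^v-1-v)\le\frac{0.51\,e}{(1-\sigma)^2}\cdot\frac{(q-1)t^2}{N}\le0.495\,\delta t.$$
So the mean of $F$ is at least $1-e^{-0.005\delta t}$.

*Step 3: the zero vector.* Put $y=w(N-z_0)=(q-1)t/(1-\sigma)$. Then $3\theta y\le1.035\,\delta t$. Using (8) and $\ln3>1.095$,
$$F(N-z_0)\le\sum_{p\le D}\frac{y^p}{p!}\le(3\theta)^{-D}e^{3\theta y}=O\bigl(q^{\rho t}e^{-0.06\delta t}\bigr)=O\bigl(q^de^{-0.06\delta t}\bigr).$$
Sum Step 1 over $u\ne0$ and apply Steps 2 and 3. ∎

## 4 Proof of Theorem 1

Lemma 4 controls an expectation, which could be carried by rare sets $T$ with large kernels. We deal with this by a dichotomy. If one vector has many zeros, that vector alone gives the required probability. Otherwise the residual systems that matter usually have trivial kernel, and overcounting can be controlled.

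Put
$$\tau_r(d)=\begin{bmatrix}d\\ r\end{bmatrix}_qq^{-rt},\qquad\text{so that}\qquad\tau_r(d)=\frac{q^d-1}{q^r-1}\,q^{-t}\,\tau_{r-1}(d-1).\tag{9}$$

**Proposition 1.** *Fix an admissible $\theta$, an integer $r\ge1$, a number $0<\beta\le1/10$ and a constant $B$. Consider an $(N,d)$-system with*
$$|d-\rho(\theta)t|\le B,\qquad N\ge\Bigl(\frac q{1-\beta}\Bigr)^{r-1}\frac t\theta.$$
*Then, with $c>0$ and implied constants depending only on $q,\theta,r,\beta,B$:*

- *(a) $\mathbb P(a\ge r)\ge(1-O(e^{-ct}))\tau_r(d)$;*
- *(b) if $\mathbb P(a=0)\ge1/2$, then $\mathbb P(a=r)\ge(1-O(e^{-ct}))\tau_r(d)$.*

*Proof.* We use induction on $r$, for all $B$ at once, and take $t$ large. Call $u\ne0$ *heavy* if $z(u)\ge(1-\beta)N/q$. For $r\ge2$, the residual of a heavy vector satisfies the hypotheses with $r-1$ and $B+1$.

**Case 1:** some $v\ne0$ has $\varphi(z(v))\ge4tq^{d-t}$.

By (5), $v$ is heavy. We have $\mathbb P_v(a\ge r-1)\ge\frac12\tau_{r-1}(d-1)$, trivially if $r=1$ and by induction otherwise. Then (6) and (9) give $\mathbb P(a\ge r)\ge2t\,\tau_r(d)$. This proves (a), and (b) follows from Lemma 2.

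**Case 2:** every $v\ne0$ has $\varphi(z(v))<4tq^{d-t}$.

By (5) and (8), every $v\ne0$ satisfies
$$z(v)\le t+\frac Nq(4tq^d)^{1/t}\le\frac Nq\Bigl(\frac1{30}+e^{1/5}+o(1)\Bigr)\le1.26\,\frac Nq.$$
Let $u$ be heavy, let $v\notin\langle u\rangle$, and put $z'=|Z(u)\cap Z(v)|$. The plane $\langle u,v\rangle$ contains $q+1$ lines, and each functional vanishes on exactly one of them or on all of them. Therefore
$$N+qz'=z(u)+\sum_{\lambda\in\mathbb F_q}z(v+\lambda u)\le z(u)+1.26N.$$
It follows that $z'/z(u)\le1/q+0.26/0.9<0.8$. A union bound over $v$ gives
$$\mathbb P_u(a\ge1)\le q^d\,0.8^t=O\bigl((0.8\,e^{1/5})^t\bigr)=O(0.98^t).$$
Consequently every heavy $u$ satisfies
$$\mathbb P_u(a=r-1)\ge(1-O(e^{-ct}))\,\tau_{r-1}(d-1).\tag{10}$$
For $r=1$ this is the preceding estimate. For $r\ge2$ it is (b) applied to the residual.

By (5), the nonzero vectors that are not heavy contribute at most $q^{d-t}(1-\beta)^t$ to the sum in Lemma 4. Hence
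$$\sum_{u\text{ heavy}}\varphi(z(u))\ge(1-O(e^{-ct}))\,q^{d-t}.$$
Insert this and (10) into (7), and use (9). The result is $\mathbb P(a=r)\ge(1-O(e^{-ct}))\tau_r(d)$, which gives both (a) and (b). ∎

*Proof of Theorem 1.* Write $j=m-i$ and $\rho=\rho(\theta)<0.289$.

For part 1 we may assume that $j$ is large, by enlarging $A$. Take $d=\lceil\rho j/(1-\rho)\rceil$ and $t=d+j$. Then $0\le d-\rho t<1$ and $j\le t\le1.41j$. The second condition in (1) gives $d\le k$. The first gives
$$N=i+t\ge\frac{3q^\ell j}{2\theta}\ge1.06\,\frac{q^\ell t}{\theta}.$$
Choose $\beta\in(0,1/10]$ with $(1-\beta)^{-\ell}\le1.06$. Lemma 1 and Proposition 1(a) now apply. Part 1 follows because
$$\tau_r(d)=\frac{q^{-rj}}{G_r}\prod_{h<r}(1-q^{h-d})\qquad\text{and}\qquad d\ge\rho j.$$

For part 2, fix $0<\gamma<1$ and choose $J>0$ with $Ae^{-cJ}<\gamma$. If $j\ge J$, part 1 and (3) give $I_i^{(\ell)}(C)\ge(1-\gamma)\bar I_i^{(\ell)}$. If $j\le-r$, then $\dim C(E)\ge r$ for every $i$-set $E$, and the same inequality is trivial.

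For each of the finitely many remaining $j$, fix $d>\ell$ so large that
$$\pi(d,j)-(d+j)q^{-d}\ge(1-\gamma/2)\,\pi(\infty,j).$$
As $\min\{k,m\}\to\infty$, we eventually have $d\le k$, and $N=m+d\to\infty$ while $t=d+j$ stays fixed. Lemmas 1 and 3 give
$$I_i^{(\ell)}(C)\Big/\binom ni\ge(1-\gamma/2)\,\pi(\infty,j)-o(1).$$
Also $\bar I_i^{(\ell)}/\binom ni=\pi(i,j)\to\pi(\infty,j)>0$. So the inequality with factor $1-\gamma$ eventually holds for these $j$ too. ∎

## 5 Proof of Theorem 2

By Section 2.1, each $P^*$ is at most the ensemble average. Put
$$u_i=\binom ni\varepsilon^i(1-\varepsilon)^{n-i}\frac{q^{-r(m-i)}}{G_r},\qquad U_n=\sum_iu_i=\frac{(1-\varepsilon+q^r\varepsilon)^n}{q^{rm}G_r}.$$
The numbers $u_i/U_n$ form the binomial distribution with parameters $n$ and $1-R_\ell$. By (3), erasure sets of size $i$ contribute at most $u_i$ to $P_{\rm ld}(\mathcal R_{m,n},\ell)$.

Since $R>\kappa R_\ell$, we can choose an admissible $\theta$ with
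$$R>\rho(\theta)R_\ell,\qquad R_\ell-R<\frac{2q\varepsilon\theta}{3(1-\varepsilon)}R_\ell=\frac{2\theta}{3q^\ell}(1-R_\ell).$$
Let $\iota=\min\{1-R,1-R_\ell\}$. Both inequalities in (1) are strict at $k/n=R$ and $i/n=\iota$, and both become easier as $i$ grows. So for some $\gamma>0$ and all large $n$, they hold whenever $i\ge(\iota-\gamma)n$.

**Part 1.** Let $i_1=\min\{m,\lfloor(1-R_\ell)n\rfloor\}=\iota n+o(n)$. By (4), the ensemble average is at least a constant times $u_{i_1}$. The binomial rate function is strictly decreasing on $[0,1-R_\ell]$, so
$$\sum_{i<(\iota-\gamma)n}u_i=O(e^{-cn})\,u_{i_1}.$$
Thus the indices satisfying (1) carry a fraction $1-o(1)$ of the ensemble average. Apply Theorem 1(2) to these indices and sum.

**Part 2.** Unambiguous decoding is the case $\ell=0$. The constant $\kappa$ does not depend on $\ell$, and $R_\ell$ decreases with $\ell$. So when $R>\kappa R_0$, part 1 applies to each term of (2). The terms with $\ell\ge L$ contribute at most
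$$q^{-L}P_{\rm ud}(\mathcal R_{m,n})\le2q^{-L}P_{\rm mld}(\mathcal R_{m,n})$$
to the ensemble average. Let $n\to\infty$ and then $L\to\infty$.

**Part 3.** Shrink $\gamma$ so that $2\gamma<R_\ell-R$. The indices with $|i-(1-R_\ell)n|\le\gamma n$ carry a fraction $1-O(e^{-cn})$ of $U_n$. For large $n$ they satisfy (1) and $m-i\ge\gamma n$. Theorem 1(1) therefore gives
$$(1-O(e^{-cn}))U_n\le P^*_{\rm ld}(n,k,\ell)\le P_{\rm ld}(\mathcal R_{m,n},\ell)\le U_n.$$
This completes the proof of Theorem 2. ∎

*Proof of Corollary 1.* Let $Y$ be the ratio in question, so that $\mathbb EY=1$. By Section 2.1 and Theorem 2, $Y\ge1-\gamma_n$ for every $H$, where $0\le\gamma_n\to0$. Hence $\mathbb E|Y-1|=2\,\mathbb E(1-Y)_+\le2\gamma_n$. In the setting of part 3, the last display allows $\gamma_n=O(e^{-cn})$. ∎

## 6 Proof of Theorem 3

### 6.1 Parts 1 and 2

Part 1 follows from Theorem 2(1) and the ensemble exponent in [5].

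For part 2, let $R<R_\ell$ and take $i=m-\lceil\gamma n\rceil$. For small $\gamma>0$, condition (1) holds. Theorem 1(1) then gives $P^*_{\rm ld}\ge u_i/2$ for large $n$, whence
$$T^*(\ell,R)\le T_{\rm sp}(R+\gamma)+r\gamma.$$
Now $T_{\rm sp}'(R)=-s$, and $R<R_\ell$ is equivalent to $s>r$. So the right side is less than $T_{\rm sp}(R)$ for small $\gamma$.

Together with part 1, this shows that list size $q^\ell$ attains $T_{\rm sp}(R)$ exactly when $\ell+1\ge s$. For a linear code, list size $L$ is equivalent to list size $q^{\lfloor\log_qL\rfloor}$. Part 2 follows.

### 6.2 Part 3

For the exponent alone, we can use the following two lemmas in place of Lemma 4 and Proposition 1. They are proved in the Appendix.

**Lemma 5.** *Let $q=2$. Fix $r\ge1$, $0<\omega<1$, $\alpha>\Lambda(\omega)/\omega$ and $\nu>2^{r-1}(1-\omega)/\omega$. Suppose that $t\to\infty$, $d=\alpha t+o(t)$ and $N\ge(1+\nu)t$. Then, uniformly over $(N,d)$-systems, the expected number of linearly independent ordered $r$-tuples in $\ker T$ is at least $2^{r(d-t)-o(t)}$.*

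**Lemma 6.** *For every system, every $r,t\ge1$ and every $\lambda>0$,*
$$\mathbb P(a\ge r)\ge\frac1N\min\Bigl\{\mathbb E\bigl[e^{\lambda(a-r)}\mathbf 1_{a\ge r}\bigr],\ e^{-\lambda^2t/8}\Bigr\}.$$

By part 1 we may assume $R<R_\ell$. Put $i=\lfloor(1-R_\ell)n\rfloor$ and $j=m-i$. The hypotheses allow us to choose $\alpha$, slightly above $\Lambda(\omega)/\omega$, with
$$\alpha<1-\frac{r\ln2}8,\qquad\frac{R_\ell-R}{1-\alpha}<\frac{1-R_\ell}{2^\ell}\cdot\frac{\omega}{1-\omega}\le R_\ell.$$
Here we used $(1-R_\ell)/2^\ell=2\varepsilon R_\ell/(1-\varepsilon)$.

Take $t=\lfloor j/(1-\alpha)\rfloor$, $d=t-j$ and $N=i+t$. For large $n$ we have $t\le n-i$, so $d\le k$. Moreover $d/t\to\alpha$ and $\lim i/t>2^\ell(1-\omega)/\omega$. Thus Lemma 5 applies.

Let $\lambda=r\ln2$. The kernel contains at most $e^{\lambda a}\mathbf 1_{a\ge r}$ independent $r$-tuples, so the expectation in Lemma 6 is at least $2^{-rj-o(n)}$. Also $\lambda^2t/8\le\lambda(1-\alpha)t\le\lambda j$. Lemmas 6 and 1 now give
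$$I_i^{(\ell)}(C)\ge\binom ni2^{-rj-o(n)}$$
for every binary $[n,k]$ linear code $C$. Hence $P^*_{\rm ld}\ge2^{-o(n)}u_i=2^{-nT_{\rm ld}(\ell,R)-o(n)}$. The ensemble gives the opposite inequality for the exponent. ∎

## 7 Appendix: Proofs of Lemmas 5 and 6 and of Remark 2

### 7.1 Proof of Lemma 5

We use a variant of the polynomial of McEliece, Rodemich, Rumsey and Welch [12], and the following standard facts on the binary Krawtchouk polynomials $K_h$ (see [12]).

- They are orthogonal for $\mathrm{Bin}(N,1/2)$, with $\|K_h\|^2=K_h(0)=\binom Nh$.
- On $\{0,\dots,N\}$, a product of two of them is a nonnegative combination of them.
- They satisfy $(N-w)K_h(w+1)=(N-2h)K_h(w)-wK_h(w-1)$.
- If $\xi$ is the least zero of $K_D$, then $K_D(w)/(\xi-w)$ is a nonnegative combination of $K_0,\dots,K_{D-1}$.
- If $D/N$ tends to a limit in $(0,1/2)$, then $\xi=N/2-\sqrt{D(N-D)}+o(N)$.

With $\omega=1/\cosh x$, one finds $\Lambda'(\omega)=x/(\ln2\,\sinh x)$. So $\Lambda$ is convex, and $\Lambda(\omega)/\omega$ is increasing.

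By first restricting to a random subset of the coordinates, we may assume $N=\lceil(1+\nu)t\rceil$. Then $t/N<\omega$, and so
$$N\Lambda(t/N)\le t\Lambda(\omega)/\omega\le d-\Omega(t).\tag{11}$$
Let $D=\lfloor\frac12(N-\sqrt{N^2-t^2})\rfloor$, so that $\xi=(N-t)/2+o(t)$. Put
$$g(w)=\frac{K_D(w)}{\xi-w},\qquad f(w)=g(w)\bigl(g(w)+K_D(w)\bigr)=(1+\xi-w)g(w)^2.$$
The function $f$ has nonnegative Krawtchouk coefficients, and its constant coefficient is $\|g\|^2$.

Write $w(u)=N-z(u)$. Each $K_h(w(u))$ is a sum of characters of $V$, so $\sum_uf(w(u))\ge2^d\|g\|^2$. By Cauchy–Schwarz and (11),
$$f(0)\le(N+1)\|g\|^2\sum_{h<D}\binom Nh=o(2^d)\|g\|^2.$$
Since $f(w)\le0$ for $w\ge\xi+1$, we obtain
$$\sum_{u\ne0,\ w(u)<\xi+1}g(w(u))^2\ge2^{d-o(t)}\|g\|^2.\tag{12}$$

We claim that for all integers $0\le w<\xi+1$,
$$g(w)^2\le2^{t+o(t)}\|g\|^2\varphi(N-w).\tag{13}$$
Let $w_0=\lfloor\min\{\xi-1,(N-t)/2\}\rfloor$. For $w_0\le w<\xi+1$ we have $w=(N-t)/2+o(t)$. In this range (13) follows from
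$$2^{-N}\binom Nwg(w)^2\le\|g\|^2,\qquad\binom Nw\varphi(N-w)=\binom{N-t}w=2^{N-t-o(t)}.$$

For $w<w_0$, put
$$y_w=\sqrt{\frac{\varphi(N-w-1)}{\varphi(N-w)}}=\sqrt{1-\frac t{N-w}}.$$
These numbers decrease with $w$, and
$$(N-w)y_w+\frac w{y_w}=\frac{N-t}{y_w}\le\sqrt{N^2-t^2}\le N-2D.$$
The recurrence and induction on $w$ give $K_D(w+1)/K_D(w)\ge y_w$. Therefore $g(w+1)/g(w)\ge y_w$. So $g(w)^2/\varphi(N-w)$ is nondecreasing on $\{0,\dots,w_0\}$, which proves (13).

Combining (12) and (13),
$$\sum_{u\ne0,\ z(u)\ge(N+t)/2-o(t)}\varphi(z(u))\ge2^{d-t-o(t)}.$$
This proves the lemma for $r=1$. For $r\ge2$, each $u$ in the sum has $z(u)\ge(1+\nu/2-o(1))t$, so its residual satisfies the hypotheses for $r-1$. Every independent $(r-1)$-tuple in the residual kernel lifts to an independent $r$-tuple beginning with $u$. Induction on $r$ completes the proof. ∎

### 7.2 Proof of Lemma 6

Let $W$ be the expectation in the statement; we may assume $W>0$. Let $\mu$ be the law on $t$-sets with density $e^{\lambda(a-r)}\mathbf 1_{a\ge r}/W$ with respect to $\mathbb P$. If $\mu(a=r)\ge1/N$, then $\mathbb P(a=r)\ge W/N$ and we are done. Assume now that $\mu(a=r)<1/N$.

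List a sample from $\mu$ in random order as $X_1,\dots,X_t$. Let $\Delta_h$ be the expected relative entropy of the law of $X_h$ given $X_1,\dots,X_{h-1}$, with respect to the uniform law on the unused coordinates. By the chain rule, $D(\mu\|\mathbb P)=\sum_h\Delta_h$.

We first show that $\Delta_h\le\Delta_{h+1}$. This is the argument of Cryan, Guo and Mousa [7] in the case of a uniform matroid. Given the first $h-1$ entries, $X_h$ and $X_{h+1}$ are distinct and have a common marginal $p$ on $M=N-h+1$ points. Compare their joint law with $p\otimes p$ conditioned on distinct entries. This bounds their joint entropy by
$$2H(p)+\ln\Bigl(1-\sum_xp(x)^2\Bigr)\le2H(p)+\ln(1-1/M).$$
Subtracting from $\ln(M(M-1))$ and averaging gives $\Delta_h+\Delta_{h+1}\ge2\Delta_h$. Hence $D(\mu\|\mathbb P)\le t\Delta_t$.

Now condition on $T'=\{X_1,\dots,X_{t-1}\}$. If $a(T')>r$, the law of $X_t$ is the uniform law tilted by $e^{\lambda Y}$, where $Y=\mathbf 1_{a(T)=a(T')}$. Writing $\mathbb E'$ for the tilted expectation, its relative entropy is
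$$\lambda\,\mathbb E'Y+\ln\mathbb E'e^{-\lambda Y}\le\lambda^2/8,$$
by Hoeffding's lemma. If $a(T')=r$, then $a(T)=r$. This has probability less than $1/N$, and the relative entropy is then at most $\ln N$. Therefore
$$-\ln\mathbb P(a\ge r)\le D(\mu\|\mathbb P)\le\lambda^2t/8+\ln N.\qquad∎$$

### 7.3 The ensemble average is not optimal at low rates

This is the usual expurgation argument. Put $Q=q^r$ and $\alpha_*=R_\ell+(1-R_\ell)/Q$, and let $D_q$ denote binary relative entropy to base $q$. Suppose that
$$R<D_q(\alpha_*\|1/Q)/r.$$
By convexity, this implies $R<R_\ell$. Choose $\alpha\in(1/Q,\alpha_*)$ with $rR<D_q(\alpha\|1/Q)$.

The expected number of $r$-dimensional subcodes of $C_H$ with exactly $z$ common zeros is at most $q^{-rm}\binom nz(Q-1)^{n-z}/G_r$. So with probability $1-o(1)$, none has $z\ge\alpha n$. A subcode with $z$ common zeros has its support erased with probability $\varepsilon^{n-z}$. The union bound over subcodes with $z<\alpha n$ therefore has mean at most
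$$U_n\,\mathbb P\bigl(\mathrm{Bin}(n,\alpha_*)<\alpha n\bigr)=e^{-\Omega(n)}U_n.$$
Hence $T^*(\ell,R)>T_{\rm ld}(\ell,R)$. For fixed $q$ and $\ell$, the threshold $D_q(\alpha_*\|1/Q)/r$ is of order $(1-\varepsilon)^2$ as $\varepsilon\to1$.

## 8 Conclusion

For a fixed field, erasure probability and list size, we obtained the following.

1. At rates above $\kappa R_\ell$, the ensemble average computed in [5] is the minimum over all linear codes, up to a factor $1+o(1)$. Between $\kappa R_\ell$ and $R_\ell$, the relative error is exponentially small.
2. At every positive rate below capacity, linear codes need list size exactly $q^{\lceil s\rceil-1}$ to attain the sphere-packing exponent. Unrestricted codes need at most $\lceil s\rceil$.

We have not determined the optimal exponent at positive rates below the ranges in Theorem 3. It would be interesting to know whether, for $q=2$, the exponent $T_{\rm ld}$ remains optimal down to the expurgation threshold of Section 7.3.

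## References

1. N. Anari, S. Oveis Gharan, C. Vinzant: Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids. Duke Math. J. **170** (2021).
2. A. Ashikhmin, A. Barg, S. Litsyn: New upper bounds on generalized weights. IEEE Trans. Inform. Theory **45** (1999).
3. A. Barg, A. McGregor: Distance distribution of binary codes and the error probability of decoding. IEEE Trans. Inform. Theory **51** (2005); arXiv:cs/0407011.
4. C. H. Chan: Decoding error probability of the random code ensemble over the erasure channel. arXiv:2609.04688 (2026).
5. C. H. Chan, F.-W. Fu, M. Xiong: Decoding error probability of random parity-check matrix ensemble over the erasure channel. Des. Codes Cryptogr. **93**, 51–77 (2025); arXiv:2108.09989.
6. H. Cohn, Y. Zhao: Energy-minimizing error-correcting codes. IEEE Trans. Inform. Theory **60** (2014).
7. M. Cryan, H. Guo, G. Mousa: Modified log-Sobolev inequalities for strongly log-concave distributions. Ann. Probab. **49** (2021).
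8. P. Elias: List decoding for noisy channels. IRE WESCON Convention Record, Part 2 (1957).
9. V. Guruswami: List decoding from erasures: bounds and code constructions. IEEE Trans. Inform. Theory **49** (2003).
10. T. Helleseth, T. Kløve, V. I. Levenshtein, Ø. Ytrehus: Bounds on the minimum support weights. IEEE Trans. Inform. Theory **41** (1995).
11. S. Litsyn: New upper bounds on error exponents. IEEE Trans. Inform. Theory **45** (1999).
12. R. J. McEliece, E. R. Rodemich, H. Rumsey, L. R. Welch: New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. IEEE Trans. Inform. Theory **23** (1977).
13. J. van der Pol, Z. Walsh, M. C. Wigal: Turán densities for matroid basis hypergraphs. Preprint (2025).
14. C. E. Shannon, R. G. Gallager, E. R. Berlekamp: Lower bounds to error probability for coding on discrete memoryless channels, I. Inform. Control **10**, 65–103 (1967).
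15. L. Shen, F.-W. Fu: The decoding error probability of linear codes over the erasure channel. IEEE Trans. Inform. Theory **65**, 6194–6203 (2019).
16. V. M. Sidelnikov: On mutual correlation of sequences. Soviet Math. Dokl. **12** (1971).
17. M. Xiong: Decoding error probability in the erasure channel and the $r$-th support weight distribution (in Chinese). Sci. Sin. Math. **51**, 1–14 (2021).
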